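# Wavelet Regression with Errors in Variables on Manifolds and Fractals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether low intrinsic dimension removes the curse of dimensionality when covariates are measured with error. The covariate is bounded in $R^D$. Its coordinates carry independent errors with a known bounded density, ordinary smooth of order $d\ge1$, and the response has exponential tails. The design is an arbitrary distribution on an unknown set of Minkowski dimension $m$, lying in an unknown uniformly smooth manifold of dimension $k$. Loss is the squared $L_2$ norm of the design.

Under a converse condition on the errors, satisfied by gamma and double exponential laws, the minimax risk over $s$-Hölder functions is
$$n^{-\min\{1/2,\ 2s/(2s+2m+(2d-1)k)\}}.$$
We find the rate for all Besov classes $B_{spq}$ with $p,q\ge1$ and $s>D/p$, where a third regime appears. The bounds match up to constants, except at two critical values of $s$, where a logarithmic gap remains. For double exponential errors, all compact smooth manifolds of a given dimension have the same exponent. In contrast, for Hölder smoothness $s<1$, a Cantor design of arbitrarily small dimension has an exponent of order $1/D$, while almost every rotation of it has an exponent free of $D$.

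## 1. Introduction

Let $(X,U)$ be a random pair with $X\in I^D=[-1,1]^D$, and let $\mu(x)=E(U|X=x)$. We observe $n$ independent copies of $(Y,U)$, where $Y=X+W$. The error $W$ is independent of $(X,U)$, and its coordinates are independent with a common known law. The distribution $P$ of $X$ is called the design. The loss of an estimator $\hat\mu$ is $\|\hat\mu-\mu\|_P^2=\int(\hat\mu-\mu)^2dP$.

For $D=1$ and errors of order $d$, Fan and Truong (1993) found the squared error rate $n^{-2s/(2s+2d+1)}$. Kim and Koo (1999), the starting point of this paper, obtained it over Besov classes with $p\ge2$, using a ratio of two linear wavelet estimators. Comte and Taupin (2007) studied adaptation, and Delaigle, Fan and Carroll (2009) local polynomials. In $D$ dimensions, $2d+1$ becomes $(2d+1)D$; see Fan and Masry (1992) and Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017). These results all require a design with a Lebesgue density.

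Without measurement error, a design of dimension $m$ gives essentially the rate $n^{-2s/(2s+m)}$, whether its support is a manifold or a fractal. See Bickel and Li (2007), Kpotufe (2011), and Nakada and Imaizumi (2020). To our knowledge, no counterpart for errors in variables has been published. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) recover a manifold from noisy points, without a response. Dang, Patil and Rinaldo (2026) allow latent covariates of low rank, in a linear model with vanishing noise.

We show that the error-free principle fails, and we determine what replaces it. The term $(2d+1)D$ splits into
$$2m+(2d-1)k,$$
where $m$ is the Minkowski dimension of the support and $k$ is the dimension of a smooth manifold containing it. If only $m$ is restricted, then $k=D$, and the ambient dimension stays in the exponent however small $m$ is (Theorem 1). On manifolds it disappears, and for double exponential errors neither curvature nor orientation changes the exponent (Theorem 2). On fractals orientation does change it, so no notion of dimension that is invariant under rotations can determine the rate (Theorem 3).

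The design need not have a density by which to divide. We therefore minimize an unbiased deconvolution estimate of the least squares criterion, locally, over functions of a selected set of coordinates. An identity for the square of a wavelet series bounds the error of this criterion linearly in the coefficients. This reduces the problem to sequence space, whatever the design.

Several ingredients are borrowed. Deconvolved empirical risks were used by Loustau (2012), under smoothness conditions on densities. Bounds free of design conditions are known for linear errors-in-variables models (Belloni, Rosenbaum and Tsybakov, 2017) and for locally private regression (Györfi and Kroll, 2022). Our penalty is the sorted $\ell_1$ norm of Bogdan et al. (2015), with weights like those of Bellec, Lecué and Tsybakov (2018). The identity for the square comes from paraproduct calculus (Bony, 1981), and the approximation scheme follows Birgé and Massart (2000).

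Section 2 fixes notation. Section 3 defines the estimator and states the results, which are proved in Section 4.

## 2. Besov spaces and wavelets

We write $\hat\phi(t)=\int e^{-it\cdot x}\phi(x)dx$, and likewise for measures, and $\Phi_W(t)=Ee^{it\cdot W}$. For $S\subset\{1,\dots,D\}$, put $x_S=(x_i)_{i\in S}$. The conjugate exponent of $p$ is $p'$. Positive constants $C,c$ may depend on the fixed parameters, including $D$, but not on $n$. We take $n$ large.

### 2.1. Multiresolution analysis and wavelets

Fix an integer $r>D(d+1/2)$. On each $R^k$, $1\le k\le D$, take a tensor product multiresolution analysis $(V_j)$ with compactly supported orthogonal wavelets of class $C^r$ (Daubechies, 1992). The space $V_j$ is spanned by $\varphi_{j,l}(z)=\varphi(2^jz-l)$, $l\in Z^k$.

At level $0$, let $\psi_\lambda$ run over the $\varphi_{0,l}$. At level $j\ge1$, let it run over the wavelets $\psi^e(2^{j-1}z-l)$ spanning $V_j\ominus V_{j-1}$. These functions have supremum norm of order one. Each $\psi_\lambda$ of level $j$ is supported in a cube $Q_\lambda$ of side $C2^{-j}$, and the doubled cubes $2Q_\lambda$ of one level have bounded overlap. Let $\Lambda_j$ contain the indices of level $j$ for which $Q_\lambda$ meets $[-2,2]^k$.

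Write $g=\sum\theta_\lambda\psi_\lambda$, and let $\theta_j$ be the vector of coefficients of level $j$. Let $E_j$ be the projection on $V_j$, with $E_{-1}=0$. Then $E_jg+E_{j-1}g=\sum_lc_{j,l}\varphi_{j,l}$, and both $|\theta_\lambda|$ and $|c_{j,l}|$ are at most $C\|g\|_\infty$. For a finite series, summing $(E_jg)^2-(E_{j-1}g)^2$ over $j$ gives
$$g^2=\sum_j\ \sum_{\lambda\text{ of level }j}\theta_\lambda\sum_lc_{j,l}\,\psi_\lambda\varphi_{j,l}.\tag{2.1}$$
For each $\lambda$, only a bounded number of the products $\psi_\lambda\varphi_{j,l}$ are nonzero.

### 2.2. Besov spaces

Let $\|\cdot\|_{spq}$ be the norm of $B_{spq}$, where $s>0$ and $1\le p,q\le\infty$. We use three standard facts; see Meyer (1992) and Triebel (1983, 1992).

**(B1)** On $R^k$, if $s<r$, then $\|\theta_j\|_p\le C2^{-j(s-k/p)}\|g\|_{spq}$.

**(B2)** For an integer $l>s$, $\|g\|_{spq}\le C\|g\|_{L_p}^{1-s/l}\|g\|_{W_p^l}^{s/l}$.

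**(B3)** Let $D/p<s<r$, and let $F:R^k\to R^{D-k}$ satisfy $\|F\|_{C^r}\le H$. The trace $g\mapsto g(\cdot,F(\cdot))$ is bounded from $B_{spq}(R^D)$ to $B_{s-(D-k)/p,p,q}(R^k)$, uniformly in $F$. Multiplication by a fixed smooth cutoff function is bounded on these spaces.

We assume $s>D/p$ throughout, and use continuous versions. The class of regression functions is
$$\mathcal B=\{\mu:R^D\to R:\ \|\mu\|_{spq}\le L,\ \|\mu\|_\infty\le M\}.$$

## 3. Penalized wavelet estimators

### 3.1. Notations

Fix $\tau,H>0$. For an integer $k$ and a real $m$ with $0<m\le k\le D$, let $\mathcal P(m,k)$ contain all designs whose support $\mathcal S\subset I^D$ satisfies the following conditions.

**(D1)** For $0<u\le1$, the set $\mathcal S$ is covered by at most $Hu^{-m}$ cubes of side $u$.

**(D2)** Each subset of $\mathcal S$ of diameter at most $\tau$ lies in a graph $\{x_{S^c}=F(x_S)\}$ with $|S|=k$ and $\|F\|_{C^r}\le H$.

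Condition (D2) is empty when $k=D$. By the implicit function theorem, every compact $C^r$ submanifold of dimension $k$ satisfies both conditions with $m=k$, for some $\tau$ and $H$. Nothing is assumed about how the mass is distributed on $\mathcal S$.

Fix finitely many smooth functions $\chi_b\ge0$, with supports of diameter at most $\tau$, such that $\sum_b\chi_b=1$ on $I^D$.

### 3.2. Estimator of the marginal distribution

We assume the following of the errors.

**(A1)** Each coordinate of $W$ has a bounded density $w$ with $|\hat w(t)|\ge c(1+|t|)^{-d}$, where $d\ge1$.

For a compactly supported $C^r$ function $\phi$ on $R^D$, set
$$\mathcal K\phi(y)=(2\pi)^{-D}\int e^{it\cdot y}\,\hat\phi(t)/\Phi_W(t)\,dt.$$
The integral converges absolutely, and $E\mathcal K\phi(x+W)=\phi(x)$.

Fix $b$ and a nonempty set $S$ of $k$ coordinates. Dependence on $(b,S)$ is suppressed below. For $\phi$ on $R^k$, let $\tilde\phi(x)=\chi_b(x)\phi(x_S)$ and
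$$P[\phi]=\int\tilde\phi\,dP,\qquad\gamma[\phi]=\int\tilde\phi\,\mu\,dP.$$
Split the sample into halves. Let $\check P[\phi]$ be the average of $\mathcal K\tilde\phi(Y_i)$ over the first half. Let $\hat P[\phi]$ and $\hat\gamma[\phi]$ be the averages of $\mathcal K\tilde\phi(Y_i)$ and $U_i\mathcal K\tilde\phi(Y_i)$ over the second. All three are unbiased. Put
$$\beta=k(d-1/2),\qquad\sigma_j=n^{-1/2}2^{j\beta},$$
and let $J_n$ be the largest $j$ with $\sigma_j\le1/\log n$.

The first half of the sample locates the design. Let $\eta_\lambda$ be rescaled copies of a smooth function, with $1_{Q_\lambda}\le\eta_\lambda\le1_{2Q_\lambda}$. For $j\le\sqrt{\log n}$, set $G_j=\Lambda_j$. For $\sqrt{\log n}<j\le J_n$, set
$$G_j=\{\lambda\in\Lambda_j:\check P[\eta_\lambda]\ge u_j\},\qquad u_j=A\sigma_j\sqrt{\log n}.\tag{3.1}$$
Here $A$ is a sufficiently large constant, depending only on $D$, $M$, $w$, the wavelets and the chosen cutoff functions.

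### 3.3. Estimator of regression function

Let $\mathcal G$ consist of the functions $g=\sum_{j\le J_n}\sum_{\lambda\in G_j}\theta_\lambda\psi_\lambda$ with $\|g\|_\infty\le2M$. Write $|\theta|_{j,(1)}\ge|\theta|_{j,(2)}\ge\cdots$ for the ordered absolute coefficients of level $j$. Define
$$\Omega_j(g)=\sigma_j\sum_{i\le|G_j|}\omega_{j,i}|\theta|_{j,(i)},\qquad
\omega_{j,i}=\sqrt{\log(e|G_j|/i)}+\sqrt{\zeta_j/i},\tag{3.2}$$
where $\zeta_j=D(d+1)(j+1)$.

For each $b$, let $(S_b,g_b)$ be a measurable minimizer, over all nonempty $S$ and all $g\in\mathcal G$, of
$$\hat P[g^2]-2\hat\gamma[g]+A\sum_j\Omega_j(g).$$
Our estimator is
$$\mu^\star(x)=\sum_b\chi_b(x)\,g_b(x_{S_b}).\tag{3.3}$$
It uses $M$ and $\tau$. It does not use $s,p,q,L,m,k,H$ or the support of the design.

### 3.4. Asymptotic properties

We need a condition on the response and, for lower bounds only, a converse to (A1).

**(A2)** $E(|U|^l\mid X)\le l!\,M^l$ for all integers $l\ge2$.

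**(A3)** For each $\ell\in(0,1)$ there is $C$ such that every finite signed measure $\nu$ on $[\ell,1]$ satisfies
$$\int\frac{(\nu*w)^2}{w}\le C\int|\hat\nu(t)|^2(1+|t|)^{-2d}dt.$$

**Remark 3.1.** For suitable $M$, (A2) covers normal responses with bounded mean and variance, and Poisson responses with bounded mean.

**Remark 3.2.** Gamma errors of shape $d\ge1$ and double exponential errors ($d=2$) satisfy (A1) and (A3). To check (A3), take unit scale. In the gamma case $w(y)\ge ce^{-y}$ on the support of $\nu*w$, so the left side is at most $C\|(e^{x/2}\nu)*(e^{y/2}w)\|_{L_2}^2$. The transform of $e^{y/2}w$ is $O((1+|t|)^{-d})$, and multiplication by a smooth cutoff of $e^{x/2}$ is bounded on the Sobolev space $H^{-d}$. This gives (A3). In the double exponential case, use $1/w\le2(e^y+e^{-y})$ in the same way. The inequality then holds for all $\nu$ on $[-1,1]$.

For a set $\mathcal P$ of designs, the maximal risk of an estimator is the supremum of $E\|\hat\mu-\mu\|_P^2$ over $P\in\mathcal P$, $\mu\in\mathcal B$ and conditional laws of $U$ satisfying (A2). Its infimum over estimators is denoted by $\mathcal R_n(\mathcal P)$. With $\beta=k(d-1/2)$, put
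$$s_0=s-\frac Dp,\qquad s_m=s_0+\frac mp,\qquad
\rho=\min\Big\{\frac12,\ \frac{s_m}{s_m+m+\beta},\ \frac{s_0}{s_0+\beta}\Big\}.\tag{3.4}$$
There are three zones, separated by the critical values $s_m=(m+\beta)/p$ and $s_m=m+\beta$.

| zone | range | $\rho$ |
|---|---|---|
| concentrated | $s_m<(m+\beta)/p$ | $s_0/(s_0+\beta)$ |
| regular | $(m+\beta)/p<s_m<m+\beta$ | $s_m/(s_m+m+\beta)$ |
| saturated | $s_m>m+\beta$ | $1/2$ |

**Theorem 1.** *Assume (A1) and (A2). Let $s>D/p$ and $0<m\le k\le D$.*

*(i) The maximal risk of $\mu^\star$ over $\mathcal P(m,k)$ is $O(n^{-\rho})$ in the regular and saturated zones. It is $O((\log n/n)^\rho)$ in the concentrated zone, and $O(n^{-\rho}\log^3n)$ at the critical values.*

*(ii) In the concentrated zone, a version of $\mu^\star$ tuned to the class has maximal risk $O(n^{-\rho})$.*

*(iii) If (A3) also holds and $H$ is sufficiently large, then $\mathcal R_n(\mathcal P(m,k))\ge cn^{-\rho}$. Hence, off the critical values,*
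$$\mathcal R_n(\mathcal P(m,k))\asymp n^{-\rho}.$$

*(iv) Under the conditions of (iii), the logarithm in the concentrated zone is the exact price of adaptation. If an estimator has risk $O(n^{-\rho'})$ at $\mu=0$, uniformly over the designs and response laws, for some $\rho'>\rho$, then its maximal risk is at least $c(\log n/n)^\rho$.*

Theorem 1 concerns the worst support in a class. On a curved or oblique manifold all $D$ coordinates carry information about $X$, and one might expect a faster rate. The next theorem excludes this.

**Theorem 2.** *Let the errors be double exponential. Let $\mathcal M\subset I^D$ be any compact $C^\infty$ submanifold of dimension $k\ge1$, and let $\mathcal P_{\mathcal M}$ contain all designs on it. Define $\rho$ by (3.4) with $m=k$. Then, off the critical values, $\mathcal R_n(\mathcal P_{\mathcal M})\asymp n^{-\rho}$.*

For fractals, orientation matters. Below, "almost every" refers to Haar measure on the rotation group.

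**Theorem 3.** *Assume (A1) and (A2). Let $p=q=\infty$ and $0<s<1$.*

*(i) Let a compact subset $\mathcal S$ of the unit ball satisfy (D1), and suppose $k=\lfloor4m\rfloor+1\le D$. For almost every rotation $O$, the maximal risk of $\mu^\star$ over all designs on $O\mathcal S$ is at most $C_O\,n^{-s/(s+2m+(2d-1)k)}$.*

*(ii) Let the errors be double exponential and $0<m<1/2$. There is a self-similar design $\Pi$ of dimension $m$ in the unit ball such that*
$$\mathcal R_n(\{\Pi\})\asymp n^{-2s/(2s+2m+3D)},$$
*whereas its image $O\Pi$ under almost every rotation satisfies*
$$\mathcal R_n(\{O\Pi\})\asymp n^{-2s/(2s+2m+3)}.$$
*The estimator $\mu^\star$ attains both rates without knowing the design.*

**Remark 3.3.** The saturated zone comes from regions of small mass, and the concentrated zone from large mass on a small set. The two-sided density bound of Kim and Koo (1999) excludes both, so there is no conflict with their theorem. The concentrated zone occurs for every finite $p$, including their range $p\ge2$.

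**Remark 3.4.** The lower bounds use two-valued responses. We do not claim that the logarithmic factor at the critical values, or the exponent in Theorem 3(i), is optimal. The criterion defining $\mu^\star$ need not be convex, and computation is not studied here.

## 4. Proofs

### 4.1. An oracle inequality

Call $(\phi_\lambda)_{\lambda\in\Lambda_j}$ a *family of level $j$* if $\phi_\lambda$ is supported in $2Q_\lambda$ and $|\partial^\alpha\phi_\lambda|\le C2^{j|\alpha|}$ for $|\alpha|\le r$. The $\psi_\lambda$ and the $\eta_\lambda$ form such families. The nonzero products in (2.1) can be arranged into a bounded number of them.

**Lemma 1.** *Let $\phi=\sum v_\lambda\phi_\lambda$ for a family of level $j$. For $t>0$,*
$$\Pr\{|\hat\gamma[\phi]-\gamma[\phi]|>C\sigma_j\|v\|_2(\sqrt t+\sigma_jt)\}\le2e^{-t}.$$
*The same bound holds for $\hat P$ and $\check P$.*

*Proof.* Let $\phi'(z,y)=\tilde\phi(2^{-j}z,y)$, where $z$ stands for the coordinates in $S$. Bounded overlap gives $\|\phi'\|_{W_2^r}\le C\|v\|_2$. For a frequency $\xi$, put $\xi'=(2^{-j}\xi_S,\xi_{S^c})$. By (A1),
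$$|\Phi_W(\xi)|^{-1}\le C2^{jkd}(1+|\xi'|)^{Dd}.$$
Since $r>Dd+D/2$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\|\mathcal K\tilde\phi\|_{L_2}\le C2^{j\beta}\|v\|_2,\qquad\|\mathcal K\tilde\phi\|_\infty\le C2^{jkd}\|v\|_2.$$
By (A2) and the independence of $W$, for $l\ge2$,
$$E|U\mathcal K\tilde\phi(Y)|^l\le l!\,M^l\|w\|_\infty^D\,\|\mathcal K\tilde\phi\|_{L_2}^2\,\|\mathcal K\tilde\phi\|_\infty^{l-2}.$$
Bernstein's inequality gives the deviation $C\sigma_j\|v\|_2(\sqrt t+2^{jk/2}n^{-1/2}t)$. As $d\ge1$, we have $2^{jk/2}n^{-1/2}\le\sigma_j$. For the other two estimators, replace $U$ by $1$. ∎

Put $\pi_\lambda=P[\eta_\lambda]$, so that $\sum_{\lambda\in\Lambda_j}\pi_\lambda\le C$. Let $\mathcal E$ be the event that
$$|\check P[\eta_\lambda]-\pi_\lambda|\le\tfrac12A\sigma_j\sqrt{\log n}$$
for all $b$, $S$, $j\le J_n$ and $\lambda\in\Lambda_j$. There are $O(n)$ such indices, so Lemma 1 gives $\Pr(\mathcal E^c)\le C/n$. The loss is at most $9M^2$, so $\mathcal E^c$ is negligible.

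In the proofs of the upper bounds we condition on the first half of the sample and assume $\mathcal E$. For $j>\sqrt{\log n}$,
$$\lambda\in G_j\Rightarrow\pi_\lambda\ge u_j/2,\qquad\lambda\notin G_j\Rightarrow\pi_\lambda\le2u_j,\qquad|G_j|\le C/u_j.\tag{4.1}$$
In particular, $|G_j|+\zeta_j\le\sigma_j^{-2}$ at all levels $j\le J_n$. These statements and the next lemma remain valid if the $u_j$ are increased, the $\zeta_j$ are replaced by positive numbers that are $O(\log n)$, or the minimization is restricted further.

**Lemma 2.** *Let $\bar\Omega_j=\sup_{g\in\mathcal G}\Omega_j(g)$. For each $b$ and every admissible pair $(S,g)$,*
$$E\int\chi_b(g_b-\mu)^2dP\le\int\chi_b(g-\mu)^2dP+2A\sum_j\Omega_j(g)+C\sum_{S'}\sum_j\bar\Omega_je^{-\zeta_j}.\tag{4.2}$$
*The last sum runs over all coordinate sets $S'$ used in the minimization. For $\mu^\star$ it is $O(n^{-1/2})$.*

*Proof.* Fix a family of level $j$. Let $\xi_\lambda$, $\lambda\in G_j$, be the absolute errors of $\hat P[\phi_\lambda]$, or those of $\hat\gamma[\phi_\lambda]$. Order them decreasingly, put $N=|G_j|$, and define
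$$Z=\max_{i\le N}\frac{\xi_{(1)}+\dots+\xi_{(i)}}{\sigma_j\,i\,\omega_{j,i}}.$$
The numerator is a maximum over at most $(2eN/i)^i$ vectors $v$ having $i$ entries $\pm1$ and all others zero. Apply Lemma 1 to each, with $t=t_i+y$, where $y\ge0$ and $t_i=i\log(2eN/i)+i+\zeta_j$. We have $t_i\le3i\omega_{j,i}^2$ and $t_i\le3\sigma_j^{-2}$. A union bound yields
$$\Pr\{Z>C_1(1+y)\}\le2e^{-\zeta_j-y},\qquad\text{so}\qquad E(Z-C_1)_+\le Ce^{-\zeta_j}.$$
Since $i\omega_{j,i}\le\omega_{j,1}+\dots+\omega_{j,i}$, rearrangement and summation by parts give
$$\sum_{\lambda\in G_j}|\theta_\lambda|\xi_\lambda\le Z\,\Omega_j(g).$$

Put $R(g)=P[g^2]-2\gamma[g]$ and $\hat R(g)=\hat P[g^2]-2\hat\gamma[g]$. Apply the last bound to the family $(\psi_\lambda)$ and to the families of products in (2.1), where $|c_{j,l}|\le CM$. For large $A$ we obtain, simultaneously for all $g\in\mathcal G$,
$$|\hat R(g)-R(g)|\le A\sum_j\Omega_j(g)+\sum_j\bar\Omega_jZ_j,\qquad Z_j\ge0,\quad EZ_j\le Ce^{-\zeta_j}.$$
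Now $R(g)=\int\chi_b(g-\mu)^2dP-\int\chi_b\mu^2dP$, and the last term does not depend on $S$. The definition of $(S_b,g_b)$ therefore gives (4.2).

For $\mu^\star$ we have $\bar\Omega_j\le Cn^{-1/2}2^{jD(d+1/2)}\sqrt{j+1}$. This proves the final assertion. ∎

### 4.2. Proof of Theorem 1(i) and (ii)

**Lemma 3.** *Let $s_0>0$, $1\le p\le\infty$ and $0<m\le k$, and let the support $\mathcal S$ satisfy (D1). Suppose that for each $b$ there are a set $S$ of $k$ coordinates and a continuous function $\mu_b$ on $R^k$, vanishing outside $[-2,2]^k$, such that*
$$\|\mu_b\|_\infty\le M,\qquad\|\theta_j(\mu_b)\|_p\le L'2^{-js_0},\qquad\mu(x)=\mu_b(x_S)\ \text{ on }\ \mathcal S\cap\operatorname{supp}\chi_b.$$
*Then the risk bounds of Theorem 1(i) and (ii) hold, with $s_m=s_0+m/p$.*

For $s<r$, these hypotheses follow from (D2), (B3) and (B1), after multiplying the trace by a cutoff function. If $s\ge r$, embed $\mathcal B$ in a class of smoothness strictly between $D(d+1/2)$ and $r$. Both classes lie in the saturated zone. It therefore suffices to prove the lemma.

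*Proof.* By convexity, $\|\mu^\star-\mu\|_P^2\le\sum_b\int\chi_b(g_b-\mu)^2dP$. We fix $b$ and construct a function $g$ for (4.2) by deleting coefficients of $\mu_b$.

Let $\Lambda_j^+=\{\lambda\in\Lambda_j:\pi_\lambda>0\}$. By (D1), $|\Lambda_j^+|\le\bar N_j=\lceil C2^{jm}\rceil$. Wavelets outside $\Lambda_j^+$ vanish almost everywhere for the measure $\chi_bP$.

Keep all coefficients up to a fixed level $j_0$. For $j>j_0$ choose an integer $N_j\ge0$, always with $N_j=0$ for $j>J_n$. Let $\Gamma_j$ index the $N_j$ largest coefficients in $\Lambda_j^+$, or all of them if there are fewer. Keep those in $\Gamma_j\cap G_j$. For $j_0$ large, $\|g-\mu_b\|_\infty\le C2^{-j_0s_0}\le M$, so $g\in\mathcal G$. Define
$$e_j=2^{-js_0}(N_j+1)^{-1/p}\,1\{N_j<\bar N_j\},\qquad v_j=\sigma_j2^{-js_0}N_j^{1/p'}\,1\{N_j\ge1\}.$$

The terms in $\Lambda_j^+\setminus\Gamma_j$ sum to a function bounded by $Ce_j$. The set $\Gamma_j\setminus G_j$ is empty unless $j>\sqrt{\log n}$. By (4.1) and Hölder's inequality, its terms sum to a function whose squared norm in $L_2(\chi_bP)$ is at most
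$$C\sum_{\Gamma_j\setminus G_j}\theta_\lambda^2\pi_\lambda\le C(u_j/\sigma_j)2^{-js_0}v_j\le C2^{-js_0/2}v_j.\tag{4.3}$$
The triangle, Cauchy–Schwarz and Hölder inequalities now give
$$\int\chi_b(g-\mu)^2dP\le C\Big(\sum_{j>j_0}e_j\Big)^2+C\sum_{j>j_0}v_j,\qquad\Omega_j(g)\le C\omega_{j,1}v_j\quad(j>j_0).\tag{4.4}$$
For $\mu^\star$ we have $\omega_{j,1}\le C\sqrt{j+1}$, and the levels $j\le j_0$ add $O(n^{-1/2})$ to the penalty. Also,
$$\Big(\sum_{j>J_n}e_j\Big)^2\le C(n^{-1/2}\log n)^{2s_0/\beta}=o(n^{-\rho}).$$
It remains to choose $N_j$ for $j\le J_n$.

*Saturated zone.* Take $N_j=\bar N_j$. Then $e_j=0$ and
$$v_j\le Cn^{-1/2}2^{j(m+\beta-s_m)}.\tag{4.5}$$
Thus $\sum\sqrt j\,v_j=O(n^{-1/2})$. At the critical value $s_m=m+\beta$, the sum is $O(n^{-1/2}\log^{3/2}n)$.

*Regular zone.* Here $p>1$ and $ps_0>\beta$. Hence there is $\kappa>0$ with $\kappa/p<s_0$ and $\kappa/p'>\beta-s_0$. Choose $J$ with $2^{J(s_m+m+\beta)}\asymp\sqrt n$, and put $\delta=2^{-Js_m}$, so that $\delta^2\asymp n^{-\rho}$. Take
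$$N_j=\bar N_j\quad(j\le J),\qquad N_j=\lfloor2^{Jm-\kappa(j-J)}\rfloor\quad(j>J).$$
By (4.5) and the choice of $\kappa$,
$$e_j\le C\delta2^{-c|j-J|},\qquad v_j\le C\delta^22^{-c|j-J|}.$$
So the approximation error is $O(\delta^2)$.

The levels $j\le\sqrt{\log n}$ contribute $n^{-1/2+o(1)}=o(\delta^2)$ to the penalty. At higher levels, (4.1) gives $G_j\subset\Lambda_j^+$, so $|G_j|\le\bar N_j$. Using $|\theta|_{j,(i)}\le L'2^{-js_0}i^{-1/p}$ and summing over $i\le N_j$, we find for $N_j\ge1$ that
$$\Omega_j(g)\le Cv_j\Big\{\sqrt{\log(e\bar N_j/N_j)}+\sqrt j\,N_j^{-1/(2p')}\Big\}.$$
For $j\le J$ the braces are bounded, because $m>0$. For $j>J$ they are at most $C\sqrt{j-J}$. Indeed, the second term is bounded when $j-J\le Jm/(2\kappa)$, and otherwise $j\le C(j-J)$. The penalty is therefore $O(\delta^2)$.

*Concentrated zone.* Here $ps_0<\beta$. Hence there is $\kappa$ with $\kappa/p>s_0$ and $\kappa/p'<\beta-s_0$. Choose $J$ with $2^{J(s_0+\beta)}\asymp\sqrt{n/\log n}$, and put $\delta=2^{-Js_0}$. Take $N_j=\lceil2^{\kappa(J-j)}\rceil$ for $j\le J$, and $N_j=0$ for $j>J$. Then
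$$e_j\le C\delta2^{-c|j-J|},\qquad v_j\le C\sigma_J\delta\,2^{-c|j-J|}.\tag{4.6}$$
Since $\sigma_J\sqrt{\log n}\asymp\delta$, (4.4) gives the risk $O(\delta^2)=O((\log n/n)^\rho)$.

At the critical value $ps_0=\beta$, take $\kappa=\beta$. For $j\le J$, (4.6) then holds without the geometric factors. The risk is $O(\delta^2\log^2n)=O(n^{-\rho}\log^3n)$.

*The tuned estimator.* In the concentrated zone, choose instead $2^{J(s_0+\beta)}\asymp\sqrt n$, so that $\sigma_J\asymp\delta=2^{-Js_0}$. Put $\kappa'=\kappa+2s_0+1$. Minimize only over $|S|=k$, levels $j\le J$, and coefficients with $|\theta_\lambda|\le L'2^{-js_0}$. In (3.1) and (3.2), use
$$u_j=A\sigma_j\sqrt{\log n}+2^{-\kappa'(J-j)},\qquad\zeta_j=2\kappa'(J-j+1).$$
Then $|G_j|\le C2^{\kappa'(J-j)}$ for all $j\le J$, and $\omega_{j,1}\le C\sqrt{J-j+1}$. Since $\beta>s_0$,
$$\bar\Omega_j\le C\delta^22^{\kappa'(J-j)}\sqrt{J-j+1}.$$
The last term of (4.2) is thus $O(\delta^2)$.

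Define $N_j$ as in the preceding case. The new term in $u_j$ adds at most
$$C2^{-\kappa'(J-j)}2^{-2js_0}N_j\le C\delta^22^{-(J-j)}$$
to (4.3). The square roots of these additions sum to $O(\delta)$. By (4.4) and (4.6), the risk is $O(\delta^2)=O(n^{-\rho})$. ∎

### 4.3. Proof of Theorem 1(iii) and (iv)

Let $w_D$ be the density of $W$. For a design $P$, a function $g$ and a signed measure $\nu$, put
$$\mathcal I(g)=\int\frac{((gP)*w_D)^2}{P*w_D},\qquad\mathcal J(\nu)=\int|\hat\nu(t)|^2\prod_{i=1}^D(1+|t_i|)^{-2d}dt.$$
Condition (A3) compares two positive semidefinite quadratic forms, and tensor products preserve such comparisons. Therefore
$$\mathcal I(g)\le C\mathcal J(gP)\tag{4.7}$$
whenever $P\{0\}\ge1/2$ and $gP$ is carried by $[\ell,1]^k\times\{0\}^{D-k}$. For double exponential errors, $P*w_D\ge cw_D$ for every design. By Remark 3.2, (4.7) then holds for all $P$ and $g$.

**Lemma 4.** *Fix $P$ and functions $g_1,\dots,g_N$. For $\epsilon\in\{0,1\}^N$, let $\mu_\epsilon=\sum\epsilon_ig_i$. Suppose that all $\mu_\epsilon$ belong to $\mathcal B$ and are bounded by $M/2$, and that*
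$$\|\mu_\epsilon-\mu_{\epsilon'}\|_P^2\ge\Delta\|\epsilon-\epsilon'\|_1,\qquad\mathcal I(g_i)\le C/n.$$
*Then $\mathcal R_n(\{P\})\ge cN\Delta$.*

*Proof.* Let $U=\pm M$ have conditional mean $\mu_\epsilon(X)$. The density of $(Y,U)$ is $\frac12(P\pm\mu_\epsilon P/M)*w_D$, which is at least $\frac14P*w_D$. Changing $\epsilon_i$ gives a chi-square divergence of at most $2\mathcal I(g_i)/M^2$. The divergence between the two samples is thus bounded, and any test between them has total error probability at least $c$.

Replace an estimator by the nearest $\mu_\epsilon$ in $L_2(P)$, which at most quadruples its loss. Averaging over $\epsilon$ and summing over $i$, as in Assouad's lemma (Tsybakov, 2009), gives the result. ∎

*The support.* Fix an integer $K\ge d$, and put $\varrho=(K+1)^{-k/m}$ and $\ell=1/(2D)$. Starting from $[\ell,2\ell]$, repeatedly replace each interval by $K+1$ equally spaced subintervals of relative length $\varrho$, the first and last at its ends. Let $\mathcal C$ be the limit set, and let $\Pi$ be the natural product measure on $\mathcal C^k\times\{0\}^{D-k}$.

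With $h=\varrho^l$, generation $l$ consists of $h^{-m}$ cubes of side $\ell h$ with disjoint interiors. For large $H$, the support of $\Pi$ together with the origin satisfies (D1) and (D2). It lies in the unit ball.

*The perturbations.* For a cube $Q$ of generation $l$, let $\Pi_Q$ be the normalized restriction of $\Pi$ to $Q$. The children of $Q$ have lower corners $x_Q+h'i$, where $i\in\{0,\dots,K\}^k$ and $h'\asymp h$. Let $\vartheta\ge0$ be a smooth function, positive exactly on $(0,1)^k\times(-1,1)^{D-k}$. Define
$$\phi_Q(x)=\sum_i\ \prod_{e=1}^k(-1)^{i_e}\binom K{i_e}\ \vartheta\Big(\frac{x-x_Q-h'i}{\ell\varrho h}\Big).$$
This function vanishes at the origin and on the other cubes of the generation. By self-similarity, $\int\phi_Q^2d\Pi_Q$ is a positive constant.

The measure $\phi_Q\Pi_Q$ is obtained from a measure of bounded mass by taking a $K$th difference in each of the first $k$ coordinates. Hence
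$$|\widehat{\phi_Q\Pi_Q}(t)|\le C\prod_{e\le k}\min(1,h|t_e|)^K,\qquad\mathcal J(\phi_Q\Pi_Q)\le Ch^{k(2d-1)}=Ch^{2\beta}.\tag{4.8}$$

Choose $N$ cubes of generation $l$, a mass $\pi\le1/(2N)$ and an amplitude $a$. Set
$$P=(1-N\pi)\delta_0+\pi\sum_Q\Pi_Q,\qquad g_Q=a\phi_Q.$$
By (B2), (4.7) and (4.8),
$$\|\mu_\epsilon\|_{spq}\le CaN^{1/p}h^{-s_0},\qquad\|\mu_\epsilon\|_\infty\le Ca,\qquad\mathcal I(g_Q)\le Ca^2\pi^2h^{2\beta}.$$
We may take $\Delta=c\pi a^2$. With a small constant $c_0$, each of the following choices satisfies Lemma 4.

| $N$ | $\pi$ | $a$ | $h$ | order of $N\Delta$ |
|---|---|---|---|---|
| $1$ | $n^{-1/2}$ | $c_0$ | $1$ | $n^{-1/2}$ |
| $h^{-m}$ | $h^m/2$ | $c_0h^{s_m}$ | $h^{s_m+m+\beta}\asymp n^{-1/2}$ | $n^{-s_m/(s_m+m+\beta)}$ |
| $1$ | $1/2$ | $c_0h^{s_0}$ | $h^{s_0+\beta}\asymp n^{-1/2}$ | $n^{-s_0/(s_0+\beta)}$ |

This proves (iii).

For (iv) we use the two-point argument of Brown and Low (1996). Take the third choice, but with $h^{s_0+\beta}\asymp(\log n/n)^{1/2}$. Then $\|g_Q\|_P^2\asymp(\log n/n)^\rho$. Let $\Pr_0$ and $\Pr_1$ correspond to $\mu=0$ and $\mu=g_Q$. The likelihood ratio has second moment at most $n^{Cc_0^2}$ under $\Pr_0$.

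Let $\mathcal F$ be the event $\|\hat\mu\|_P\ge\|g_Q\|_P/2$. Markov's inequality gives $\Pr_0(\mathcal F)=O(n^{\rho-\rho'})$. Therefore $\Pr_1(\mathcal F)^2\le n^{Cc_0^2}\Pr_0(\mathcal F)\to0$ for small $c_0$. Outside $\mathcal F$, the loss at $g_Q$ is at least $\|g_Q\|_P^2/4$. ∎

### 4.4. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound $n^{-1/2}$, put masses $1-n^{-1/2}$ and $n^{-1/2}$ at two points of $\mathcal M$. Apply Lemma 4 and (4.7) to one small smooth bump that vanishes at the first point but not at the second.

For the other two bounds, we construct oscillations that no set of $k-1$ coordinates can detect. Parametrize an open piece of $\mathcal M$ as a graph $\Psi(z)=(z,F(z))$, with $F$ extended smoothly to have compact support.

For each set $T$ of $k-1$ coordinates, the derivative of $\Psi_T$ has rank less than $k$, and this rank is locally constant on a dense open set. Choose $z_0$ in all these sets. Near $z_0$ there are smooth nonvanishing vector fields $V_T$ with $V_T\cdot\nabla\Psi_i=0$ for $i\in T$. Choose $\xi_0$ with $\xi_0\cdot V_T(z_0)\ne0$ for every $T$. For some $\varepsilon>0$,
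$$|\xi\cdot V_T(z)|\ge c\quad\text{when }|z-z_0|\le\varepsilon\text{ and }|\xi\mp\xi_0|\le2\varepsilon.$$
Let $f$ be a smooth probability density supported in $|z-z_0|<\varepsilon$, with $f(z_0)>0$.

**Lemma 5.** *Let $\phi$ be a Schwartz function whose transform is supported within distance $2\varepsilon$ of $\pm\xi_0$. Let $\nu$ be the image under $\Psi$ of $f(z)\phi((z-z_1)/h)dz$. Then $\mathcal J(\nu)\le Ch^{2k+2\beta}$, uniformly in $z_1$ and $0<h\le1$.*

*Proof.* We always have $|\hat\nu(t)|\le Ch^k$. Hence the frequencies with at least $k$ coordinates exceeding $c_1/h$ in absolute value contribute at most $Ch^{2k}h^{k(2d-1)}$ to $\mathcal J(\nu)$.

For any other $t$, there is a set $T$ of size $k-1$ with $|t_i|\le c_1/h$ for $i\notin T$. By Fourier inversion of $\phi$, it suffices to bound
$$\int f(z)\exp\Big\{ih^{-1}\Theta(z)-i\sum_{e\in T}t_e\Psi_e(z)\Big\}dz,\qquad\Theta(z)=\xi\cdot z-h\sum_{e\notin T}t_e\Psi_e(z),$$
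uniformly for $\xi$ in the support of $\hat\phi$.

For small $c_1$, $|V_T\cdot\nabla\Theta|\ge c$ on the support of $f$, and the derivatives of $\Theta$ are uniformly bounded there. The operator $h(iV_T\cdot\nabla\Theta)^{-1}V_T\cdot\nabla$ reproduces the exponential, because $V_T\cdot\nabla$ annihilates the second part of the phase. Integrating by parts $l$ times bounds the integral by $C_lh^l$, uniformly in $t_T$. Take $l\ge k+\beta$, and note that the weight in $\mathcal J$ is integrable. ∎

Choose nonzero real Schwartz functions $\phi_1$ and $\phi_2\ge0$, with transforms supported within distance $\varepsilon$ of $\pm\xi_0$ and of $0$, respectively. Both are analytic, so $\int\phi_1^2\phi_2>0$. Let $\vartheta_1$ be a smooth compactly supported function on $R^{D-k}$ with $\vartheta_1(0)=1$. For $N$ points $z_i$ at mutual distance at least $h$, put
$$g_i(z,y)=a\,\phi_1\Big(\frac{z-z_i}h\Big)\,\vartheta_1\Big(\frac{y-F(z)}h\Big).$$
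The derivatives of order $l$ of $\mu_\epsilon$ have $L_p$ norm at most $Cah^{-l}(Nh^D)^{1/p}$. By (B2), $\|\mu_\epsilon\|_{spq}\le CaN^{1/p}h^{-s_0}$. Also $\|\mu_\epsilon\|_\infty\le Ca$.

First let $P$ be the image of $f(z)dz$. Take $N\asymp h^{-k}$ points on a grid of spacing $Bh$, in a small ball about $z_0$ near which $f\ge c$. The Gram matrix of the $g_i$ in $L_2(P)$ has diagonal entries at least $ca^2h^k$. Its other entries are bounded in absolute value by $Ca^2h^k(1+|z_i-z_{i'}|/h)^{-k-1}$. For a large constant $B$, diagonal dominance gives $\Delta=ca^2h^k$.

By (4.7) and Lemma 5, $\mathcal I(g_i)\le Ca^2h^{2k+2\beta}$. Take $a=c_0h^{s_k}$ and $h^{s_k+k+\beta}=n^{-1/2}$. Lemma 4 gives the lower bound $cn^{-s_k/(s_k+k+\beta)}$.

Next take $N=1$ and $z_1=z_0$. Let $P$ be the image of the density proportional to $f(z)\phi_2((z-z_0)/h)$. Its normalizing factor is of order $h^{-k}$, and $\Delta\asymp a^2$. Lemma 5, applied to $\phi_1\phi_2$, gives $\mathcal I(g_1)\le Ca^2h^{2\beta}$. With $a=c_0h^{s_0}$ and $h^{s_0+\beta}=n^{-1/2}$, Lemma 4 gives the lower bound $cn^{-s_0/(s_0+\beta)}$. ∎

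### 4.5. Proof of Theorem 3

We use a Hölder form of Mañé's projection theorem, due to Ben-Artzi, Eden, Foias and Nicolaenko (1993) and Hunt and Kaloshin (1999). Let $\mathcal S$ satisfy (D1), let $S=\{1,\dots,k\}$ with $k>2m$, and let $0<\alpha<1-2m/k$. Then, for almost every $O$,
$$|z|\le C_O|(Oz)_S|^\alpha\qquad\text{for all }z\in\mathcal S-\mathcal S.\tag{4.9}$$

We recall the proof. For fixed $z\ne0$, $\Pr\{|(Oz)_S|\le u|z|\}\le Cu^k$. For $u=2^{-l}$, cover $\mathcal S-\mathcal S$ by $Cu^{-2m}$ balls of radius $u$. Suppose some $z\in\mathcal S-\mathcal S$ has $|z|\ge2u^\alpha$ and $|(Oz)_S|\le u$. Then some center $z'$ has $|z'|\ge u^\alpha$ and $|(Oz')_S|\le2u$. This has probability at most $Cu^{k(1-\alpha)-2m}$, which is summable in $l$. The Borel–Cantelli lemma gives (4.9).

*(i)* Since $k>4m$, we may take $\alpha=1/2$. By (4.9), on $O\mathcal S$ the function $\mu$ is a Hölder function of $x_S$ of order $s/2$. Extend it to $R^k$ with the same Hölder constant, truncate it at $\pm M$, and multiply by a cutoff function. Lemma 3 applies with $p=\infty$ and $s/2$ in place of $s_0$. As $s/2<m+\beta$, we are in the regular zone. The exponent is $(s/2)/(s/2+m+\beta)$, as stated.

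*(ii)* Let $\Pi$ be the measure of Section 4.3 with $k=D$. The upper bound for $\Pi$ is Theorem 1(i). The lower bound is given by the second row of the table in Section 4.3, with $P=\Pi$ and $\pi=h^m$. The atom at the origin is not needed, since (4.7) holds for every design.

For $O\Pi$, rotate the same perturbations. By (4.8), the transform of the rotated measure $\phi_Q\Pi_Q$ is at most
$$C\min(1,h|t|)^K\le C\sum_i\min(1,h|t_i|)^K.$$
Its value of $\mathcal J$ is therefore at most $Ch^3$. Lemma 4, with $N=h^{-m}$, $a=c_0h^s$ and $h^{s+m+3/2}\asymp n^{-1/2}$, gives the lower bound for every $O$.

For the upper bound, $2m<1$ allows (4.9) with $k=1$. So for almost every $O$, the map $x\mapsto(Ox)_1$ is injective on $\mathcal C^D$. By self-similarity, every nonzero difference of two points of $\mathcal C^D$ equals $\varrho^l(x-x')$ for some $l$, with $x,x'\in\mathcal C^D$ in different cubes of the first generation. These cubes are disjoint, so compactness gives $|(O(x-x'))_1|\ge c_O>0$ for such pairs.

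Thus (4.9) holds on $\mathcal C^D$ with $k=1$ and $\alpha=1$. On the support of $O\Pi$, the function $\mu$ is then a Hölder function of order $s$ of the first coordinate. Extend it as in (i). Lemma 3, with $k=1$, $\beta=3/2$, $p=\infty$ and $s_0=s$, gives the rate $n^{-2s/(2s+2m+3)}$. ∎

## References

[1] Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *The Annals of Statistics,* 46, 3603-3642.

[2] Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society B,* 79, 939-956.

[3] Ben-Artzi, A., Eden, A., Foias, C. and Nicolaenko, B. (1993). Hölder continuity for the inverse of Mañé's projection. *Journal of Mathematical Analysis and Applications,* 178, 22-29.

[4] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes-Monograph Series,* 54, 177-186.

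[5] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constructive Approximation,* 16, 1-36.

[6] Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *The Annals of Applied Statistics,* 9, 1103-1140.

[7] Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales Scientifiques de l'École Normale Supérieure,* 14, 209-246.

[8] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics,* 24, 2524-2535.

[9] Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M. and Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electronic Journal of Statistics,* 11, 682-724.

[10] Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statistica Sinica,* 17, 1065-1090.

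[11] Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[12] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[13] Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association,* 104, 348-359.

[14] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *Journal of Multivariate Analysis,* 43, 237-271.

[15] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics,* 21, 1900-1925.

[16] Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics,* 40, 941-963.

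[17] Györfi, L. and Kroll, M. (2022). On rate optimal private regression under local differential privacy. Preprint.

[18] Hunt, B. R. and Kaloshin, V. Y. (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity,* 12, 1263-1275.

[19] Kim, W.-C. and Koo, J.-Y. (1999). Wavelet estimation of regression functions with errors in variables. *The Korean Communications in Statistics,* 6, 849-859.

[20] Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems,* 24.

[21] Loustau, S. (2012). Statistical learning with indirect observations. arXiv:1201.6115.

[22] Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

[23] Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research,* 21(174), 1-38.

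[24] Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.

[25] Triebel, H. (1992). *Theory of Function Spaces II.* Birkhäuser, Basel.

[26] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
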